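# Margin-free and efficient inference for quantile correlation regression with bivariate outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantile correlation regression describes how covariates change the local dependence between two outcomes. Its coefficients depend only on the conditional copula, yet the existing limit theorem needs smooth marginal densities and a three times differentiable joint distribution. We construct an estimator that converges at the root-$n$ rate to a Gaussian process when the conditional margins are merely continuous. The convergence is uniform over all margins in the quantile model, and only first derivatives of the copula are used. The marginal model may be linear, or a family of trees or rectifier networks of fixed size. A refinement of the estimator remains valid in this generality. Under the existing conditions, it attains the smallest covariance available from the moment restrictions at all modelled levels, and the existing limit equals its limit plus independent Gaussian noise. A multiplier bootstrap gives critical values without estimating marginal densities.

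## 1 Introduction

Paired outcomes, such as the birth weights of twins or the scores of two replicated experiments, are often more strongly associated in some parts of their range than in others. The quantile correlation coefficient measures this by correlating the events that each outcome falls below a given quantile. Without covariates it is a rescaled copula, and inference on it is margin-free. The empirical copula process converges for all continuous margins, provided the copula has continuous first partial derivatives (Segers, 2012).

Covariates change the picture. Zhang and Peng (2026) model the conditional coefficient by a generalized linear model with coefficient $\gamma_0(\tau)$, and fit the margins by linear quantile regression. Their main result, Theorem 2 of that paper, gives uniform consistency and weak convergence to a Gaussian process. It requires bounded covariates, continuously differentiable marginal densities, nonsingular density-weighted Gram matrices, and bounded third derivatives of the joint distribution function. Some marginal regularity is essential for their estimator: Example 1 below shows that a single jump in one density can destroy the conclusion.

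The closest other studies also impose regularity on the margins. Li, Cheng and Fine (2014), Xia and Li (2021), and Petersen and Hansen (2021) use quantile regression under conditions on conditional densities. Neumeyer, Omelka and Hudecová (2019) and Neumeyer and Omelka (2023) treat regression errors whose copula does not depend on the covariates. Portier and Segers (2018) allow nonparametric margins with more than three derivatives, again with a constant copula. Escanciano and Gazzei (2026) study debiasing for general functionals of conditional distributions. We know of no Gaussian limit theorem for a covariate-dependent copula that holds uniformly over the continuous margins of a linear quantile model.

Our first contribution is such a theorem. The margins need not have densities, and the covariates entering only the margins need not have moments. The proof rests on one observation. If the quantile model holds at every level, then the set of covariate values at which a fitted quantile overshoots by at least a given *probability* is the set where it lies above another member of the model. In a linear model this set is a half-space. Balancing the quantile-hits over half-spaces therefore controls the whole distribution of the rank error, whether or not the marginal coefficients can be estimated well.

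Our second contribution is a smaller limit. A refined estimator uses the moment restrictions at many levels, weighting each according to how insensitive it is to the preliminary fit. It is valid for arbitrary margins. Under the conditions of Zhang and Peng, it is at least as efficient as their estimator and as every generalized method of moments (GMM) estimator based on the modelled levels. The gain in variance can be arbitrarily large.

Several ingredients are borrowed. The marginal fit is a weighted form of regression depth (Rousseeuw and Hubert, 1999). The bias correction is the influence function of the empirical copula, used as an orthogonal score in the sense of Chernozhukov et al. (2018). Approaching efficiency through a growing set of moments goes back to Chamberlain (1987). Inflating a weighting matrix along directions of possible bias appears in Armstrong and Kolesár (2021), and we choose the inflation by the argument of Kiefer and Wolfowitz (1960).

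Section 2 presents the model, the estimators and their asymptotic properties. Section 3 treats the bootstrap, Section 4 gives two examples, and Section 5 concludes. Proofs are in the supplementary material.

## 2 Statistical Model and Method

### 2.1 Quantile correlation regression

We observe $n$ copies of $(Y_1,Y_2,Z)$ with $Z\in\mathbb R^{p+1}$. Let $Z_1,Z_2,Z_3$ be subvectors of $Z$ containing the intercept. Write $F_j(\cdot|z)$ for the conditional distribution function of $Y_j$, and $Q_{ju}(z)=\inf\{y:F_j(y|z)\ge u\}$. Put $U_j=F_j(Y_j|Z)$. Let $C(\cdot|z)$ be the conditional copula and $\dot C_j$ its partial derivatives.

On a compact set $\mathbb D\subset(0,1)^2$, the model of Zhang and Peng (2026) is
$$
C(\tau|Z)=g\{Z_3^\top\gamma_0(\tau),\tau\},\qquad 
g(x,\tau)=\tau_1\tau_2+\sqrt{\tau_1(1-\tau_1)\tau_2(1-\tau_2)}\,\tanh x .
\tag{1}
$$
For the margins we assume, with known classes $\mathcal Q_j$,
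$$
Q_{ju}\in\mathcal Q_j\quad\text{for all }u\in(0,1),\ j=1,2. \tag{2}
$$
Their marginal model is (2) with $\mathcal Q_j=\{z\mapsto z_j^\top b\}$, so that $Q_{ju}(z)=z_j^\top\beta_{j0}(u)$.

For $\theta=(q_1,q_2,\gamma)$, let $I_j=I\{Y_j\le q_j(Z)\}$ and
$$
\rho(\theta,\tau)=\bigl(I_1-\tau_1,\ I_2-\tau_2,\ I_1I_2-g(Z_3^\top\gamma,\tau)\bigr)^\top .
$$
Its value at the true parameter $\theta_0(\tau)$ is $\rho_\tau=(\rho_{1\tau},\rho_{2\tau},\rho_{3\tau})^\top$. This is a function of $(Z,U_1,U_2)$, and $E(\rho_\tau|Z)=0$.

We write $\mathbb P_n$ for the sample average, $P$ for expectation over a new observation with fitted quantities held fixed, and $\mathbb G_n=\sqrt n(\mathbb P_n-P)$. The norm of $L_r(P)$ is $\|\cdot\|_r$. Statements about all $z$ refer to a fixed set of probability one, and the usual measurability conventions for empirical processes apply.

### 2.2 Corrected estimating equation estimator

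**Step 1 (Margins).** Let $\mathcal H_j$ consist of the sets $\{z:q(z)\ge q'(z)\}$, $q,q'\in\mathcal Q_j$, and their complements. Define
$$
\hat q_{ju}\in\arg\min_{q\in\mathcal Q_j}\ \max_{H\in\mathcal H_j}
\frac{\bigl|\mathbb P_n1_H(Z)[I\{Y_j\le q(Z)\}-u]\bigr|}{(\mathbb P_nH+n^{-2/3})^{1/4}} .
\tag{3}
$$
The criterion takes finitely many values, so a minimizer exists.

**Step 2 (Preliminary coefficient).** Let $\tilde\gamma(\tau)$ solve the estimating equation of Zhang and Peng with these margins:
$$
\mathbb P_nZ_3\{\hat A_\tau-g(Z_3^\top\gamma,\tau)\}=0,\qquad 
\hat A_\tau=I\{Y_1\le\hat q_{1\tau_1}(Z),\,Y_2\le\hat q_{2\tau_2}(Z)\}.
$$
Put $\tilde\theta(\tau)=(\hat q_{1\tau_1},\hat q_{2\tau_2},\tilde\gamma(\tau))$, $\tilde\rho_\tau=\rho(\tilde\theta(\tau),\tau)$ and $\hat J_\tau=\mathbb P_n\,g'(Z_3^\top\tilde\gamma(\tau),\tau)Z_3Z_3^\top$.

**Step 3 (Correction).** Let $k=\lceil\log n\rceil$ and $\delta=n^{-1/4}$. Fix nested partitions $\mathcal R_n$ of $\mathbb R^{p+1}$ into at most $k$ rectangles, which together generate the Borel sets. On each cell, let $\hat a_{j\tau}$ be the cell average of $(\hat A_{\tau+\delta e_j}-\hat A_\tau)/\delta$, truncated to $[0,1]$, where $e_j$ is the $j$th unit vector. Define
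$$
\hat\varphi_\tau=\hat J_\tau^{-1}Z_3(\tilde\rho_{3\tau}-\hat a_{1\tau}\tilde\rho_{1\tau}-\hat a_{2\tau}\tilde\rho_{2\tau}),
\qquad
\hat\gamma(\tau)=\tilde\gamma(\tau)+\mathbb P_n\hat\varphi_\tau .
$$
Any undefined root, inverse or average is set to zero.

### 2.3 Asymptotic properties

We use three conditions.

**(C1)** (Data and margins). The observations are IID, each $F_j(\cdot|z)$ is continuous, and (2) holds. The class $\mathcal H_j$ and the class of sets $\{(y,z):y\le q(z)\}$, $q\in\mathcal Q_j$, have finite Vapnik–Chervonenkis (VC) dimension.

**(C2)** (Boundedness and identifiability). Model (1) holds on $\mathbb D$, and $Z_3$ and $\gamma_0$ are bounded. The smallest eigenvalue of $J_\tau=E[g'(Z_3^\top\gamma_0(\tau),\tau)Z_3Z_3^\top]$ is bounded away from zero on $\mathbb D$.

**(C3)** (Differentiability of the copula). One of the following holds.

- (a) $\mathbb D$ is finite, and each $C(\cdot|z)$ is differentiable at the points of $\mathbb D$.
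- (b) On a neighborhood of $\mathbb D$, the $\dot C_j(\cdot|z)$ are Hölder continuous with some exponent $\alpha\in(0,1]$, uniformly in $z$.
- (c) On a neighborhood of $\mathbb D$, model (1) holds and $\gamma_0$ is continuously differentiable.

The VC requirement holds for linear classes. It also holds for trees and rectifier networks of fixed size, since the relevant sets are defined by a fixed formula in polynomial inequalities (Goldberg and Jerrum, 1995). Without covariates, (C3)(c) is the condition of Segers (2012) restricted to a neighborhood of $\mathbb D$. The assumptions of Zhang and Peng imply (C1), (C2) and (C3)(b); see Lemma A3.

The first result concerns the rank error $\eta_{ju}(z)=F_j\{\hat q_{ju}(z)|z\}-u$.

**Proposition 1.** *Uniformly over all laws satisfying (C1),*
$$\sup_{0<u<1}\|\eta_{ju}\|_{5/4}=O_P(n^{-1/2}),\qquad j=1,2 .$$

Below, *uniformly over the margins* means that the law of $(Z,U_1,U_2)$ is fixed, while $F_1$ and $F_2$ may change arbitrarily with $n$ subject to (C1).

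**Theorem 2.** *Under (C1) and (C2), the following hold uniformly over the margins.*

**(1)** *(Consistency). $\sup_{\mathbb D}\|\tilde\gamma-\gamma_0\|=O_P(n^{-1/2})$ and $\sup_{\mathbb D}\|\hat\gamma-\gamma_0\|=O_P(n^{-1/2}\log n)$.*

**(2)** *(Weak convergence). If (C3) also holds, then uniformly in $\tau\in\mathbb D$,*
$$
\sqrt n\{\hat\gamma(\tau)-\gamma_0(\tau)\}=\mathbb G_n\varphi_\tau+o_P(1),\qquad
\varphi_\tau=J_\tau^{-1}Z_3\Bigl\{\rho_{3\tau}-\sum_{j=1}^2\dot C_j(\tau|Z)\rho_{j\tau}\Bigr\}.
$$
*The process converges weakly, in the supremum norm, to a centered continuous Gaussian process $G_0$. Its covariance $\Sigma_0(\tau,\tau')=P\varphi_\tau\varphi_{\tau'}^\top$ does not depend on the margins.*

**Remark 1** (No smoothness at all). Copulas are Lipschitz. By the theorems of Rademacher and Fubini, (C3)(a) holds for $\{\tau\}$ at Lebesgue-almost every $\tau$. Thus (C1) and (C2) alone give asymptotic normality at almost every level in $\mathbb D$. For nonsmooth copulas without covariates, see Bücher, Segers and Volgushev (2014).

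### 2.4 Efficient estimator

Suppose that $m=\lceil n/\log n\rceil$ further observations have been set aside. Since $m/n\to0$, normalizing by $n+m$ instead of $n$ changes no limit. A dagger marks quantities computed from this auxiliary sample.

Fix a countable dense subset of $\mathbb D$. Enumerate as $(R_l,j_l,\tau^{(l)})$, $l\ge1$, all triples consisting of a cell in $\bigcup_n\mathcal R_n$, an index in $\{1,2,3\}$ and a level in that subset. For a parameter path $\vartheta:\tau\mapsto\vartheta(\tau)$, put
$$
s(\vartheta)=\bigl(1_{R_l}(Z)\,\rho_{j_l}\{\vartheta(\tau^{(l)}),\tau^{(l)}\}\bigr)_{l\le k},\qquad s=s(\theta_0),\quad\tilde s=s(\tilde\theta).
$$
We use $\mathbb P_n\tilde s$ as a control variate. The preliminary fit shifts its mean, and the auxiliary sample tells us in which directions this can happen.

Let $r_n=n^{-1/2}\log n$. Call $\vartheta$ *plausible* if, for every $\tau\in\mathbb D$, the value $\vartheta(\tau)=(q_1,q_2,\gamma)$ has $q_j\in\mathcal Q_j$ and
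$$
\max_{j=1,2}\mathbb P^\dagger\bigl|I\{Y_j\le q_j(Z)\}-I\{Y_j\le\hat q^\dagger_{j\tau_j}(Z)\}\bigr|\le r_n,\qquad \|\gamma-\tilde\gamma^\dagger(\tau)\|\le r_n .
$$
Let $\mathcal E=\{\sqrt n\,\mathbb P^\dagger[s(\vartheta)-s(\vartheta')]:\vartheta,\vartheta'\text{ plausible}\}$. Put $V^\dagger=\mathbb P^\dagger s(\tilde\theta^\dagger)s(\tilde\theta^\dagger)^\top$ and
$$
\Omega=V^\dagger+k^{-1}I+k^2\Gamma,
$$
where $\Gamma$ maximizes $\det\Omega$ over the closed convex hull of $\{dd^\top:d\in\mathcal E\}$. Finally, define
$$
\hat\varphi_{*\tau}=\hat\varphi_\tau-(\mathbb P_n\hat\varphi_\tau\tilde s^\top)\,\Omega^{-1}\tilde s,\qquad 
\hat\gamma_*(\tau)=\tilde\gamma(\tau)+\mathbb P_n\hat\varphi_{*\tau}.
$$

The next condition is used only for the efficiency statements. It too follows from the assumptions of Zhang and Peng.

**(C4)** (Regular margins). The law is fixed, the $\mathcal Q_j$ are the linear classes, $Z$ is bounded, and (C3)(b) holds. The conditional densities $f_j(\cdot|z)$ are bounded and Lipschitz, uniformly in $z$. With $f_j=f_j\{Q_{j\tau_j}(Z)|Z\}$, the matrices $B_j=E(f_jZ_jZ_j^\top)$ are positive definite for each $\tau\in\mathbb D$.

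Under (C4) we identify $q_j$ with its coefficient vector. The derivative of $E\{\rho(\theta,\tau)|Z\}$ at $\theta_0(\tau)$ is then
$$
M_\tau=\begin{pmatrix}f_1Z_1^\top&0&0\\0&f_2Z_2^\top&0\\ \dot C_1f_1Z_1^\top&\dot C_2f_2Z_2^\top&-g'Z_3^\top\end{pmatrix}.
$$
The perturbations of the law that preserve all the restrictions to first order form the space
$$
\mathcal T=\bigl\{h\in L_2(P):\text{ for each }\tau\in\mathbb D,\ E(h\rho_\tau|Z)=M_\tau t^h(\tau)\text{ for some vector }t^h(\tau)\bigr\}.
$$
The direction $h$ moves $\gamma_0(\tau)$ at rate $-t^h_3(\tau)$, where $t_3^h$ is the third block of $t^h$. Let $\varphi_{*\tau}$ be the coordinatewise projection of $\varphi_\tau$ onto $\mathcal T$.

**Theorem 3.** *Assume (C1)–(C3).*

**(1)** *(Validity). There are self-adjoint operators $0\preceq T_n\preceq I$ on $L_2(P)$, random only through the auxiliary sample, such that uniformly in $\tau$ and over the margins,*
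$$\sqrt n\{\hat\gamma_*(\tau)-\gamma_0(\tau)\}=\mathbb G_n(I-T_n)\varphi_\tau+o_P(1).$$
*Let $\Sigma_n$ be the covariance kernel of the functions $(I-T_n)\varphi_\tau$. Then $\Sigma_0-\Sigma_n$ is a nonnegative definite kernel. Given the auxiliary sample, the bounded Lipschitz distance between the law of $\sqrt n(\hat\gamma_*-\gamma_0)$ and the centered Gaussian law with covariance $\Sigma_n$ tends to zero in probability.*

**(2)** *(Weak convergence). Under (C4), $\sqrt n(\hat\gamma_*-\gamma_0)$ converges weakly to the centered Gaussian process $G_*$ with covariance $P\varphi_{*\tau}\varphi_{*\tau'}^\top$.*

**(3)** *(Efficiency). Under (C4), let $\psi_\tau$ be any square-integrable influence functions satisfying*
$$P(\psi_\tau h)=-t_3^h(\tau)\quad\text{for all }h\in\mathcal T. \tag{4}$$
*The centered Gaussian process with covariance $P\psi_\tau\psi_{\tau'}^\top$ is distributed as $G_*$ plus an independent centered Gaussian process. This applies to the limit of Zhang and Peng, to $G_0$, and to the usual limit of any GMM estimator based on the restrictions $E(\rho_\tau|Z)=0$ at finitely many levels in $\mathbb D$.*

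**Remark 2** (The bound attained). Let $\mathbb D$ be finite, and let the stacked residuals have a uniformly nonsingular conditional covariance. The optimal-instrument influence function then lies in $\mathcal T$ and satisfies (4), so it equals $\varphi_*$. Thus $\hat\gamma_*$ attains the bound of Chamberlain (1987), with no smoothness in $z$. For infinite $\mathbb D$, the space $\mathcal T$ is the intersection of the finite-level spaces, and $\hat\gamma_*$ attains the limit of the finite-level bounds. Efficiency is meant in this sense throughout. Marginal restrictions at levels not occurring in $\mathbb D$ are not used to reduce variance.

## 3 General Inference

Let $\varepsilon_i^b$ be independent symmetric signs, independent of the data. Define
$$
\hat G^b(\tau)=n^{-1/2}\sum_{i=1}^n\varepsilon_i^b\,\hat\varphi_\tau(Y_{i1},Y_{i2},Z_i),\qquad b=1,\dots,B,
$$
and define $\hat G_*^b$ in the same way from $\hat\varphi_{*\tau}$.

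**Theorem 4.** *Assume (C1)–(C3) and fix $B$. Uniformly over the margins, $\sqrt n(\hat\gamma-\gamma_0),\hat G^1,\dots,\hat G^B$ converge jointly to independent copies of $G_0$. Likewise, $\sqrt n(\hat\gamma_*-\gamma_0),\hat G_*^1,\dots,\hat G_*^B$ are approximated, in the sense of Theorem 3(1), by independent Gaussian processes with covariance $\Sigma_n$. Under (C4) they converge to independent copies of $G_*$.*

To test $L\gamma_0(\tau)=\zeta(\tau)$ on $\mathbb D$, with $L$ and $\zeta$ known, compare a continuous functional of $\sqrt n(L\hat\gamma-\zeta)$ with the same functional of the $L\hat G^b$. If its limit law is continuous, the rank of the observed value among the $B+1$ values is asymptotically uniform under the null hypothesis.

## 4 Illustrations

**Example 1** (A jump in one density). Let $W,Y_1,Y_2$ be independent, with $W$ uniform on $\{-1,0,1\}$ and $Y_2$ uniform on $[0,1]$. Let $F_1(y)=\frac12+\lambda(y)$ on $[-\frac14,\frac12]$, where $\lambda(y)=\min(y,2y)$. Take $Z_1=(1,W)^\top$, $Z_2=1$, $Z_3=(1,W^2)^\top$ and $\tau=(\frac12,\frac12)$. Then $\gamma_0\equiv0$ and Theorem 2 applies.

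Consider instead the estimator of Zhang and Peng. The map $\Lambda(b)=E\{Z_1\lambda(Z_1^\top b)\}$ is positively homogeneous, Lipschitz and strongly monotone. The first-order condition of median regression gives
$$\Lambda(\sqrt n\hat\beta_1)=-\mathbb G_nZ_1\rho_{1\tau}+o_P(1),$$
as in Knight (1998). Hence $\sqrt n\hat\beta_1$ converges in law to an integrable vector $(S_0,S_1)$ with full support.

Up to $o_P(n^{-1/2})$, the estimated slope is four times the difference between the joint hit rates on $\{W^2=1\}$ and $\{W=0\}$. Multiplied by $\sqrt n$, it therefore converges to
$$
N+\lambda(S_0+S_1)+\lambda(S_0-S_1)-2\lambda(S_0)=N-(|S_1|-|S_0|)_+,
$$
where $N$ is centered normal. This limit has a strictly negative mean, so Theorem 2 could not hold for their estimator.

**Example 2** (Size of the gain). Let $W$ be a symmetric sign, and let $Y_1,Y_2$ be standard normal, all three independent. Take $Z_1=Z_2=1$, $Z_3=(1,W)^\top$ and $\tau=(u,u)$. For the slope, the influence function of Zhang and Peng is $W(I_1I_2-u^2)/\{u(1-u)\}$, with variance $(1+u)/(1-u)$. That of $\hat\gamma$ is $W(I_1-u)(I_2-u)/\{u(1-u)\}$, with variance $1$, and $\hat\gamma_*$ does at least as well. The ratio is $9$ at $u=0.8$ and is unbounded as $u\to1$.

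## 5 Conclusion

Quantile correlation regression admits the same margin-free inference as the empirical copula. Under the original smoothness conditions this costs no precision, and the limit can be improved as well.

Two questions remain. The marginal classes here have fixed complexity, so the problem of machine-learned margins raised by Zhang and Peng is answered only for correctly specified learners of fixed size. Also, (3) and the set $\mathcal E$ involve combinatorial searches. Fast algorithms and finite-sample performance have not been studied.

## Supplementary Material: Proofs

Stochastic orders are uniform in $\tau$ and over cells. Except where (C4) is assumed, they are also uniform over the margins. The letters $c,K$ denote positive constants.

### A.1 Three lemmas

A class is of *VC type* if it is uniformly bounded and its $L_2(\nu)$ covering numbers at radius $x\le1$ are at most $Kx^{-K}$, for every probability measure $\nu$. The class may depend on $n$, but the constants may not. Sums and products of such classes are of VC type. So are indicators of VC classes of sets, and the functions $\tanh(z_3^\top\gamma)$ (van der Vaart and Wellner, 1996, Section 2.6). In particular, the coordinates of $\rho(\theta,\tau)$ form a class of VC type.

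**Lemma A1.** *If $\mathcal F$ is of VC type, then $E\sup_{f\in\mathcal F}|\mathbb G_nf|/(Pf^2+n^{-1})^{1/4}\le K$, where $K$ does not depend on $P$ or $n$.*

*Proof.* Rescale so that $|f|\le1$. Corollary 5.1 of Chernozhukov, Chetverikov and Kato (2014) gives, for $0<\sigma\le2$,
$$
E\sup_{Pf^2\le\sigma^2}|\mathbb G_nf|\le K\bigl\{\sigma\sqrt{\log(8/\sigma)}+n^{-1/2}\log(8/\sigma)\bigr\}.
$$
Split $\mathcal F$ into the shells $\sigma^2/4<Pf^2+n^{-1}\le\sigma^2$, with $\sigma=2,1,\frac12,\dots$. A nonempty shell has $\sigma\ge n^{-1/2}$, so it contributes at most $K\sigma^{1/2}\log(8/\sigma)$. These bounds are summable. ∎

Put $a_{j\tau}(z)=\{C(\tau+\delta e_j|z)-C(\tau|z)\}/\delta\in[0,1]$. Let $\bar a_{j\tau}$ be its conditional expectation given the cell of $\mathcal R_n$ containing $Z$. Define
$$
\omega(t,z)=\sup_{\tau\in\mathbb D}\ \sup_{0<\|v\|\le t}\frac{|C(\tau+v|z)-C(\tau|z)-\sum_j\dot C_j(\tau|z)v_j|}{\|v\|}\le4,
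$$
where $\tau+v$ is restricted to the unit square.

**Lemma A2.** *Under (C2) and (C3), the classes $\{\dot C_j(\tau|\cdot)\}$ and $\{\bar a_{j\tau}\}$ are of VC type, $\|\omega(\delta,Z)\|_5\to0$, and $\sup_\tau\|\bar a_{j\tau}-\dot C_j(\tau|\cdot)\|_5\to0$.*

*Proof.* In each case of (C3), $\omega(t,z)\to0$ as $t\to0$. Dominated convergence gives $\|\omega(\delta,Z)\|_5\to0$.

We claim that $\{a_{j\tau}\}$ and $\{\dot C_j(\tau|\cdot)\}$ have polynomial covering numbers in the supremum norm, uniformly for small $\delta$. In case (a) these classes are finite. In case (b) they are uniformly Hölder in $\tau$. In case (c),
$$
a_{j\tau}(z)=\int_0^1\frac{d}{dx}\,g\{z_3^\top(\gamma+xv),\tau+xe_j\}\Big|_{x=t\delta}\,dt,
$$
with $\gamma=\gamma_0(\tau)$ and $v=\{\gamma_0(\tau+\delta e_j)-\gamma_0(\tau)\}/\delta$. This is a uniformly Lipschitz function of the bounded parameter $(\tau,\gamma,v)$. Taking $\delta=0$ and $v=\partial_j\gamma_0(\tau)$ gives $\dot C_j$. The claim follows.

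Conditional expectation contracts the supremum norm, so $\{\bar a_{j\tau}\}$ is also of VC type. Finally, $|a_{j\tau}-\dot C_j|\le\omega(\delta,\cdot)$. By martingale convergence, conditional expectations given $\mathcal R_n$ tend to the identity in $L_5$. Being contractions, they do so uniformly on the totally bounded set $\{\dot C_j(\tau|\cdot)\}$. ∎

For $\theta=(q_1,q_2,\gamma)$, let $d_\tau(\theta)$ be the largest of $\|\gamma-\gamma_0(\tau)\|$ and $P|F_j\{q_j(Z)|Z\}-\tau_j|$, $j=1,2$. Given $Z$, the difference of two hit indicators has a constant sign. Hence
$$
P|\rho_j(\theta,\tau)-\rho_{j\tau}|=P|F_j\{q_j(Z)|Z\}-\tau_j|\ \ (j=1,2),\qquad P\|\rho(\theta,\tau)-\rho_\tau\|\le Kd_\tau(\theta). \tag{5}
$$

**Lemma A3.** *The model and conditions of Zhang and Peng, with derivative bounds understood uniformly in $z$, imply (C1)–(C4). Under (C1)–(C4), $\beta_{j0}$ is continuous at the levels in $\mathbb D$, the $B_j$ are uniformly positive definite, and*
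$$
c\min(\|\theta-\theta_0\|,1)\le d_\tau(\theta)\le K\|\theta-\theta_0\|,\qquad
E\{\rho(\theta,\tau)|Z\}=M_\tau(\theta-\theta_0)+O(\|\theta-\theta_0\|^{1+\alpha}), \tag{6}
$$
*where $\theta_0=\theta_0(\tau)$.*

*Proof.* Under either set of conditions, $\Psi_j(b)=E\{Z_jF_j(Z_j^\top b|Z)\}$ is the continuously differentiable gradient of a convex function, and $\Psi_j\{\beta_{j0}(u)\}=uEZ_j$. Near a level where $B_j$ is positive definite, the inverse function theorem gives a continuously differentiable solution. It is the only solution by convexity. So $\beta_{j0}$ is continuously differentiable near the levels in $\mathbb D$, and compactness gives $B_j\succeq cI$. Differentiating $F_j\{z_j^\top\beta_{j0}(u)|z\}=u$ gives $f_j\,z_j^\top\beta_{j0}'(u)=1$. Thus $f_j\ge c$ near those levels.

Zhang and Peng assume that the joint distribution function $F$ has bounded third derivatives. Since $F$ is bounded, its second derivatives are bounded too. Therefore $\dot C_j=\partial_jF/f_j$, evaluated at the quantiles, is uniformly Lipschitz near $\mathbb D$. This is (C3)(b). The other requirements follow directly from their assumptions.

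For $b=\beta_{j0}+te$ with $\|e\|=1$,
$$KP|F_j(Z_j^\top b|Z)-\tau_j|\ge e^\top\{\Psi_j(b)-\Psi_j(\beta_{j0})\}\ge ct-Kt^2,$$
and the middle term is nondecreasing in $t$. This proves the lower bound in (6). The upper bound holds because the densities are bounded, and the expansion is Taylor's formula. ∎

### A.2 Proof of Proposition 1

Let $K_n=O_P(1)$ be the supremum in Lemma A1 for the functions $1_H$ and $1_H[I\{Y_j\le q(Z)\}-u]$. Both have second moment at most $PH$.

Write $x=PH+n^{-2/3}$ and $\hat x=\mathbb P_nH+n^{-2/3}$. Then
$$|\hat x-x|\le K_nn^{-1/2}x^{1/4}\le K_n\min(x,\hat x)^{3/4}x^{1/4}.$$
It follows that $\hat x\le(1+K_n)x$ and $x\le(1+K_n)^{4/3}\hat x$.

At $q=Q_{ju}$, the average in (3) has mean zero for every $H$. So the minimum in (3) is at most $n^{-1/2}K_n(1+K_n)^{1/3}$. Passing from $\mathbb P_n$ to $P$ at $q=\hat q_{ju}$ gives, for all $u$ and all $H\in\mathcal H_j$,
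$$
\sqrt n\,|P(1_H\eta_{ju})|\le L_n(PH+n^{-2/3})^{1/4},\qquad L_n=2(1+K_n)^2. \tag{7}
$$

For $0<v<1$, we have $F_j(y|z)\ge v$ if and only if $y\ge Q_{jv}(z)$. Hence, for $t>0$,
$$
\{\eta_{ju}\ge t\}=\{\hat q_{ju}\ge Q_{j,u+t}\}\ \text{ if }t<1-u,\qquad 
\{\eta_{ju}<-t\}=\{\hat q_{ju}<Q_{j,u-t}\}\ \text{ if }t<u .
$$
By (2), both sets belong to $\mathcal H_j$. The sets on the left are empty for $t>1-u$ and $t\ge u$, respectively.

Let $\pi$ be the probability of either set. Then (7) gives $\sqrt n\,t\pi\le L_n(\pi+n^{-2/3})^{1/4}$. If $\pi\ge n^{-2/3}$, this implies
$$\pi\le2L_n^{4/3}(\sqrt n\,t)^{-4/3}.$$
If $\pi<n^{-2/3}$, the same bound holds because $t\le1$. Since $5/4<4/3$, integrating this tail bound gives $P|\sqrt n\,\eta_{ju}|^{5/4}\le KL_n^{4/3}$ for all $u$. ∎

### A.3 Proof of Theorem 2

Write $\eta_j=\eta_{j\tau_j}$ and $\eta=(\eta_1,\eta_2)$. For a new observation, $E(\tilde\rho_{j\tau}|Z)=\eta_j$ for $j=1,2$, and $E(\hat A_\tau|Z)=C(\tau+\eta|Z)$.

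*Part (1).* Copulas are Lipschitz, so Proposition 1 and Lemma A1 give, uniformly in $\gamma$,
$$
\mathbb P_nZ_3\{g(Z_3^\top\gamma,\tau)-\hat A_\tau\}=PZ_3\{g(Z_3^\top\gamma,\tau)-g(Z_3^\top\gamma_0,\tau)\}+O_P(n^{-1/2}).
$$
The left side is the gradient of a convex function of $\gamma$. At $\gamma=\gamma_0+te$ with $\|e\|=1$, its inner product with $e$ is at least $ct-Kt^2-O_P(n^{-1/2})$. With probability tending to one, this is positive for all $e$ at some $t=O_P(n^{-1/2})$. A root then exists, and every root lies within $t$ of $\gamma_0$. Hence $\tilde\gamma-\gamma_0$ and $\hat J_\tau-J_\tau$ are $O_P(n^{-1/2})$. The same argument, applied to the population equation at a nearby level, shows that $\gamma_0$ is continuous.

For each cell $R$ and $j=1,2$, Lemma A1, Hölder's inequality and Proposition 1 give
$$
\sqrt n\,\|\mathbb P_n1_RZ_3\tilde\rho_{j\tau}\|\le\|\mathbb G_n1_RZ_3\tilde\rho_{j\tau}\|+\sqrt n\,\|P1_RZ_3\eta_j\|\le O_P(1)\{(PR)^{1/5}+n^{-1/4}\}. \tag{8}
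$$
Since $\mathbb P_nZ_3\tilde\rho_{3\tau}=0$,
$$
\hat\gamma-\tilde\gamma=-\hat J_\tau^{-1}\sum_{j=1}^2\mathbb P_nZ_3\hat a_{j\tau}\tilde\rho_{j\tau}. \tag{9}
$$
By (8) this is $O_P(kn^{-1/2})$, which proves part (1).

*Part (2).* By (5) and Lemma A1, uniformly over $w$ in any class of VC type,
$$
\mathbb G_n\{w(\tilde\rho_\tau-\rho_\tau)\}=O_P(n^{-1/8}). \tag{10}
$$

We first expand $\tilde\gamma$. Splitting according to whether $\|\eta(Z)\|\le\delta$,
$$
P\Bigl|C(\tau+\eta|Z)-C(\tau|Z)-\sum_j\dot C_j\eta_j\Bigr|\le\|\omega(\delta,Z)\|_5\|\eta\|_{5/4}+4\delta^{-1/4}\|\eta\|_{5/4}^{5/4}=o_P(n^{-1/2}).
$$
Insert this and (10) into $\mathbb P_nZ_3\tilde\rho_{3\tau}=0$, and expand $g$. This gives
$$
\sqrt n\,J_\tau(\tilde\gamma-\gamma_0)=\mathbb G_nZ_3\rho_{3\tau}+\sum_{j=1}^2\sqrt n\,PZ_3\dot C_j\eta_j+o_P(1). \tag{11}
$$
The terms containing $\eta_j$ are bounded in probability, but need not converge. We show that (9) cancels them.

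Uniformly over rectangles $R$ and $\tau\in(0,1)^2$,
$$\mathbb P_n1_R\hat A_\tau=P1_RC(\tau|Z)+O_P(n^{-1/2}),\qquad\mathbb P_nR=PR+O_P(n^{-1/2}).$$
Take difference quotients, and note that truncation can only reduce the distance to $\bar a_{j\tau}\in[0,1]$. The value $\Delta_R\le1$ of $|\hat a_{j\tau}-\bar a_{j\tau}|$ on the cell $R$ therefore satisfies
$$
(\mathbb P_nR+PR)\,\Delta_R=O_P(n^{-1/4}). \tag{12}
$$
Since $\Delta_R(PR)^{1/5}\le(\Delta_RPR)^{1/5}$, (8) and (12) give
$$\sqrt n\,\mathbb P_nZ_3(\hat a_{j\tau}-\bar a_{j\tau})\tilde\rho_{j\tau}=O_P(kn^{-1/20}).$$
By (10), it follows that
$$
\sqrt n\,\mathbb P_nZ_3\hat a_{j\tau}\tilde\rho_{j\tau}=\mathbb G_nZ_3\bar a_{j\tau}\rho_{j\tau}+\sqrt n\,PZ_3\bar a_{j\tau}\eta_j+o_P(1).
$$
In both terms, $\bar a_{j\tau}$ may be replaced by $\dot C_j$. In the first, the error is $o_P(1)$ by Lemmas A1 and A2. In the second, it is at most $K\|\bar a_{j\tau}-\dot C_j\|_5\sqrt n\,\|\eta_j\|_{5/4}=o_P(1)$.

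Combining this with (9) and (11) proves the representation. The class $\{\varphi_\tau\}$ is of VC type, hence Donsker. It involves only $(Z,U_1,U_2)$, and $\tau\mapsto\varphi_\tau$ is continuous in $L_2$. The remaining assertions follow. ∎

### A.4 Proof of Theorem 3

*The auxiliary sample.* We have $m^{-1/2}=o(r_n)$. Apply (5), Lemma A1, Proposition 1 and Theorem 2(1) to the auxiliary sample. With probability tending to one,
$$
\sup_\tau d_\tau\{\vartheta(\tau)\}\le r_n/2\ \Longrightarrow\ \vartheta\text{ is plausible}\ \Longrightarrow\ \sup_\tau d_\tau\{\vartheta(\tau)\}\le2r_n. \tag{13}
$$
In particular, $\theta_0$ and $\tilde\theta$ are plausible with probability tending to one. By (5), (13) and Lemma A1, uniformly over plausible $\vartheta$,
$$
\sqrt n\,\mathbb P^\dagger\{s(\vartheta)-s\}-\sqrt n\,Ps(\vartheta)=O_P\bigl\{(kn/m)^{1/2}r_n^{1/4}\bigr\}=O_P(n^{-1/9}). \tag{14}
$$
With $V=Pss^\top$, we also have $\|V^\dagger-V\|=O_P(km^{-1/2})$. So $\Omega\succeq V$ with probability tending to one, and always $\|\Omega^{-1}\|\le k$.

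For $d\in\mathcal E$, moving $\Gamma$ toward $dd^\top$ cannot increase $\log\det\Omega$. Hence
$$k^2d^\top\Omega^{-1}d\le\operatorname{tr}(\Omega^{-1}k^2\Gamma)\le k .$$
Together with (14), this gives
$$
\sup_{\vartheta\text{ plausible}}\|\Omega^{-1/2}\sqrt n\,Ps(\vartheta)\|\le k^{-1/2}+o_P(1)=o_P(1). \tag{15}
$$

*Part (1).* Define $T_nf=P(fs^\top)\Omega^{-1}s$ if $\Omega\succeq V$, and $T_n=0$ otherwise. When $\Omega\succeq V$, the Cauchy–Schwarz inequality gives
$$\|\Omega^{-1/2}P(sf)\|\le\|f\|_2. \tag{16}$$
Thus $0\preceq T_n\preceq I$, and $|T_nf|\le2k\|f\|_2$ pointwise.

Condition on the auxiliary sample. By Bernstein's inequality, $\mathbb G_nT_nf$ has subexponential norm at most $K(1+k/\sqrt n)\|f\|_2$. Chaining (van der Vaart and Wellner, 1996, Corollary 2.2.5) then gives, for $\mathcal F$ of VC type and $\sigma\le1$,
$$
E\sup_{f\in\mathcal F,\ \|f\|_2\le\sigma}|\mathbb G_nT_nf|\le K\sigma\log(8/\sigma). \tag{17}
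$$

Let $\bar\varphi_\tau$ be $\varphi_\tau$ with $\bar a_{j\tau}$ in place of $\dot C_j$. By (5), (10), (12) and Lemma A1,
$$
\mathbb P_n\hat\varphi_\tau\tilde s^\top=P\bar\varphi_\tau s^\top+O_P(k^2n^{-1/4}),\qquad
\sqrt n\,\mathbb P_n\tilde s=\mathbb G_ns+\sqrt n\,P\tilde s+O_P(k^{1/2}n^{-1/8}),
$$
and $\sqrt n\,\mathbb P_n\tilde s=O_P(k^{1/2})$. Both remainders stay negligible after multiplication by any fixed power of $k$. By (15) and (16), $P(\bar\varphi_\tau s^\top)\Omega^{-1}\sqrt n\,P\tilde s=o_P(1)$. Therefore
$$\sqrt n(\hat\gamma-\hat\gamma_*)=\mathbb G_nT_n\bar\varphi_\tau+o_P(1)=\mathbb G_nT_n\varphi_\tau+o_P(1),$$
where the last step uses (17) and Lemma A2. Theorem 2 now gives the representation. The covariance comparison holds because $I-T_n$ is a contraction.

For the Gaussian approximation, fix any sequence of possible values of $T_n$. The processes $\mathbb G_n(I-T_n)\varphi_\tau$ are asymptotically equicontinuous by (17) and Lemma A1. Their Gaussian counterparts obey the same chaining bound. The kernels $\Sigma_n$ are bounded and equicontinuous, so every subsequence has a further subsequence along which they converge. The summands are $O(k)=o(\sqrt n)$, so Lindeberg's theorem gives both processes the same limit along it. The bounded Lipschitz distance thus tends to zero uniformly over the possible values of $T_n$.

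*Part (2).* Let $X=\operatorname{diag}(Z_1,Z_2,Z_3)$, a matrix with three columns. The matrix $P(XM_\tau)$ is block triangular with diagonal blocks $B_1,B_2,-J_\tau$, so its inverse is uniformly bounded. Whenever $E(h\rho_\tau|Z)=M_\tau t$, we must have
$$t=\{P(XM_\tau)\}^{-1}P(X\rho_\tau h). \tag{18}$$
The right side is bounded and continuous in $\tau$.

Let $\mathcal O$ be the set of functions $w(Z)^\top\rho_\tau$ such that $\tau$ is an enumerated level, $w$ is constant on the cells of some $\mathcal R_n$, and $P(w^\top M_\tau)=0$. We claim that $\mathcal O^\perp=\mathcal T$.

The inclusion $\mathcal T\subset\mathcal O^\perp$ is immediate. Conversely, let $h\perp\mathcal O$ and let $\tau$ be an enumerated level. On these step functions, the linear functional $w\mapsto P(w^\top\rho_\tau h)$ vanishes on the kernel of $w\mapsto P(w^\top M_\tau)$. It therefore equals $P(w^\top M_\tau)t$ for some $t$. The step functions are dense in $L_2$, so $E(h\rho_\tau|Z)=M_\tau t$. By (18) and continuity, this extends to all $\tau\in\mathbb D$. The claim follows.

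First take $f\in\mathcal O$. For large $n$, $f=v^\top s$ for a fixed vector $v$ padded with zeros. By (6), (13) and (14),
$$\sup_{d\in\mathcal E}|v^\top d|=O_P(\sqrt n\,r_n^{1+\alpha}+n^{-1/9}).$$
Hence $k^2v^\top\Gamma v=o_P(1)$, and so $v^\top(\Omega-V)v=o_P(1)$. Consequently, with probability tending to one,
$$
P(fT_nf)=v^\top V\Omega^{-1}Vv\ge2v^\top Vv-v^\top\Omega v=\|f\|_2^2+o_P(1).
$$
Since $0\preceq T_n\preceq I$, this implies $\|(I-T_n)f\|_2=o_P(1)$.

Next take $h\in\mathcal T$. By (6), (13) and (18), the path $\vartheta=\theta_0+t^h/\sqrt n$ is plausible with probability tending to one, and
$$\sqrt n\,Ps(\vartheta)=P(sh)+O(k^{1/2}n^{-\alpha/2}).$$
By (15), $\|T_nh\|_2^2\le P(hT_nh)\le\|\Omega^{-1/2}P(sh)\|^2=o_P(1)$.

The contractions $I-T_n$ therefore converge strongly, in probability, to the projection onto $\mathcal T$. The convergence is uniform on the compact set of coordinates of the $\varphi_\tau$. Thus $\Sigma_n$ converges uniformly in probability to the covariance of $G_*$, and part (1) gives the result.

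*Part (3).* For $h\in\mathcal T$, the form of $M_\tau$ gives
$$E\Bigl\{h\Bigl(\rho_{3\tau}-\sum_j\dot C_j\rho_{j\tau}\Bigr)\Big|Z\Bigr\}=-g'Z_3^\top t_3^h(\tau).$$
So $\varphi_\tau$ satisfies (4). Every $\psi_\tau$ satisfying (4) therefore has projection $\varphi_{*\tau}$ onto $\mathcal T$. Hence $\psi_\tau-\varphi_{*\tau}$ is orthogonal to $\varphi_{*\tau'}$ for all $\tau,\tau'$, which gives the decomposition.

The influence function of Zhang and Peng is
$$\psi_\tau=J_\tau^{-1}\Bigl(Z_3\rho_{3\tau}-\sum_{j=1}^2P_jB_j^{-1}Z_j\rho_{j\tau}\Bigr),\qquad P_j=E(\dot C_jf_jZ_3Z_j^\top).$$
It satisfies (4), because $J_\tau P(\psi_\tau h)=\sum_jP_jt_j^h-J_\tau t_3^h-\sum_jP_jt_j^h$.

A GMM estimator with moment vector $\mu$, Jacobian $D$ and weight matrix $A$ has influence function $-(D^\top AD)^{-1}D^\top A\mu$. For $h\in\mathcal T$ we have $P(\mu h)=Dt^h$, where $t^h$ is stacked over the levels used. So (4) holds again. ∎

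### A.5 Proof of Theorem 4

Adjoin the multipliers to each observation. Multiplication by $\varepsilon^b$ preserves VC type and second moments, and $P(\varepsilon^bf)=0$ for every function $f$ of the data. Thus (8), (10) and (17) hold with multipliers, and the terms containing $\eta_j$ and $P\tilde s$ vanish. The replacements made in A.3 and A.4 then give
$$
\hat G^b(\tau)=\mathbb G_n\varepsilon^b\varphi_\tau+o_P(1),\qquad 
\hat G_*^b(\tau)=\mathbb G_n\varepsilon^b(I-T_n)\varphi_\tau+o_P(1).
$$
Put $\varepsilon^0=1$. In each family, the leading terms for $b=0,\dots,B$ are mutually uncorrelated and have the same covariance, conditionally on the auxiliary sample. The Donsker theorem for the first family, and the subsequence argument of A.4 for the second, complete the proof. ∎
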